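# Grokking Sparse Parities with Noisy Gradient Descent: Time–Sample Trade-offs for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a two-layer ReLU network of polynomial width groks $k$-sparse parity in dimension $d$, for every fixed $k\ge2$ and every sample size $n=d^\alpha$ with $1<\alpha\le k$. Both layers start from Gaussian weights and are trained together by noisy gradient flow with weight decay. The network first interpolates the sample while its test accuracy stays at $1/2$. At every time beyond $\exp(d^{(k-\alpha)/(k-1)+o(1)})$, its test accuracy tends to one. For cosine units with fixed output weights, we show that the same algorithm generalizes in *polynomial* time from $O(d^{k-1})$ samples, and in time $\exp(O(d^{(k-1-\alpha)/(k-2)}))$ when $1<\alpha<k-1$. Both generalization guarantees hold for every Boolean function of $k$ coordinates. Kernel methods need order $d^k$ samples, and earlier guarantees for Langevin training on this task required width and time exponential in $d$. The proofs do not use convergence to equilibrium. They show that the nearly stationary laws reached by the dynamics already generalize.

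## 1 Introduction

A network groks when it predicts well on new inputs only long after it has fitted its training set (Power et al., 2022). Gning and Dohmatob (2026) quantify this delay in a bilinear model whose predictive feature is one of the inputs. They leave open the case of networks that must find the feature, in particular ReLU networks on sparse parity, with sample sizes that are not proportional to the dimension.

The difficulty lies in the late phase of training. Once the sample is interpolated, the residuals that drive the neurons depend on the data and on the whole past trajectory. Existing analyses of $k$-parity largely avoid this dependence through fresh batches or modified updates. Others wait for a global optimum, which their bounds reach only in exponential time.

We do not track the late trajectory. Noisy gradient flow has a finite supply of free energy, so its law is nearly stationary at most times. We show that such a law cannot leave a large low-degree Fourier coefficient in the residual.

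**Contributions.**

- *End-to-end grokking in ReLU networks.* Theorem 1 establishes interpolation, a plateau at chance level, and eventual generalization in a single run with constant hyperparameters. It covers every $k$ and all sample sizes between $d\,\mathrm{polylog}\,d$ and $d^k$.
- *Polynomial time below the kernel threshold.* Theorem 2 shows that a cosine network learns every function of $k$ coordinates from $O(d^{k-1})$ samples in polynomial time.
- *Time–sample trade-offs.* Both theorems give explicit subexponential times for smaller samples (Table 1).

To our knowledge, Theorem 1 is the first proof of grokking on $k$-parity for general $k$ in a ReLU network of polynomial width. Theorem 2 appears to be the first polynomial-time guarantee for Langevin training on this task with polynomially fewer samples than kernels.

## 2 A Sparse Parity Setup for Grokking

### 2.1 Data Distribution

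Fix $k\ge2$ and let $d\to\infty$. The input $x$ is uniform on $\{\pm1\}^d$. The label $y=y(x)\in\{\pm1\}$ is a *$k$-junta*: it depends only on an unknown set $S$ of $k$ coordinates. With $\chi_T(x)=\prod_{l\in T}x_l$,

$$y=\sum_{T\subseteq S}\hat y_T\chi_T,\qquad \sum_T|\hat y_T|\le2^{k/2}.\tag{1}$$

Sparse parity is the case $y=\chi_S$. The sample consists of $n$ independent labeled inputs $x_1,\dots,x_n$. We write $\langle u,v\rangle_n=\frac1n\sum_iu(x_i)v(x_i)$, with norm $\|\cdot\|_n$.

### 2.2 Two Networks

The **ReLU network** has parameters $\theta=(a_j,w_j)_{j\le m}$ and uses the squared loss:

$$f(x)=\frac{\omega}{\sqrt m}\sum_{j=1}^ma_j\,\sigma(w_j\cdot\bar x),\qquad L=\tfrac12\|y-f\|_n^2.\tag{2}$$

Here $\sigma(u)=\max(u,0)$, and the unit vector $\bar x=(1,x/\sqrt d)/\sqrt2$ includes a bias coordinate.

The **cosine network** has parameters $\theta=(w_j)_{j\le m}$ and uses the logistic loss:

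$$f(x)=\frac Am\sum_{j=1}^m\cos\Big(\frac{w_j\cdot x}{\sqrt d}+\frac{j\pi}2\Big),\qquad L=\frac1n\sum_{i=1}^n\log\big(1+e^{-y(x_i)f(x_i)}\big).\tag{3}$$

Equivalently, it has sine and cosine units with output weights $\pm A/m$.

The *residual* is $r=y-f$ for (2) and $r=y/(1+e^{yf})$ for (3). In both cases $\nabla L=-\langle r,\nabla f\rangle_n$.

### 2.3 Regularized Dynamics and Progress Metrics

Both networks follow Langevin dynamics with weight decay $\lambda$ and temperature $\tau$:

$$\boxed{\ d\theta=-(\nabla L+\lambda\theta)\,dt+\sqrt{2\tau}\,dW_t,\qquad\theta(0)\sim\gamma:=\mathcal N(0,I).\ }\tag{4}$$

The training accuracy $\mathcal A_{\rm tr}(t)$ is the fraction of the sample with $yf_t>0$. The test accuracy is $\mathcal A_{\rm te}(t)=\Pr_x(yf_t>0)$. Unless stated otherwise, probabilities refer to the sample, the initialization and the noise.

## 3 High-Level Overview of the Langevin Dynamics

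### 3.1 Free Energy and Nearly Stationary Laws

After a rescaling, (4) is a diffusion in a potential $V=|\vartheta|^2/2+U$, where $U$ is a multiple of the loss. For a density $\mu$, define the relative Fisher information

$$\mathcal I=\mathbb E_\mu|\nabla\log\mu+\nabla V|^2.$$

The free energy $\mathrm{KL}(\mu\|\gamma)+\mathbb E_\mu U$ is dissipated at a rate proportional to $\mathcal I$. This has two consequences. The weights stay close to a Gaussian vector in mean square, and $\mathcal I\le e^{-B}$ at some time before $e^B\mathrm{poly}(d)$. A law with such small $\mathcal I$ may be far from equilibrium, but it has crossed the barriers of height much smaller than $B$.

### 3.2 Qualitative Insights: The Cost of Finding a Feature

This subsection is heuristic. Consider a neuron with output weight $a$ and weights of size $u$ on $S$. Its Gaussian cost is about $a^2+u^2$, and its parity coefficient is about $a(u/\sqrt d)^k$. If the residual pulls on that coefficient with strength $s$, the neuron gains $sa(u/\sqrt d)^k$. The barrier $B$ is the cost at which the gain takes over.

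For the ReLU network, $s\approx\sqrt n$ and $a\approx u\approx\sqrt B$, which gives $B^{k-1}\approx d^k/n$. With fixed output weights one can afford $s\approx\sqrt{nd}$ before the neurons overfit. This gives $B^{k-2}\approx d^{k-1}/n$, so the barrier disappears at $n\approx d^{k-1}$.

A proof must also exclude that all neurons become trapped in other wells created by the residual. We do this by a different argument for each network.

## 4 Main Results

### 4.1 Delayed Generalization

**Theorem 1 (ReLU networks grok).** *For each $k\ge2$ there is $K_0$ such that the following holds for every fixed integer $K\ge K_0$. Let $d(\log d)^{8(k-1)}\le n\le d^k$. Train (2) by (4) with*

$$m=d^K,\qquad\omega=\sqrt{\log d},\qquad\lambda=\frac{\omega}{\sqrt{mn}},\qquad\tau=\frac1m,$$

*and put $B=(\log d)^8(d^k/n)^{1/(k-1)}$.*

**(A) Early memorization.** *With probability tending to one, $\mathcal A_{\rm tr}(t)=1$ and $L\le1/d$ for all $t\in[n\log d,\,1/\lambda]$.*

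**(B) Plateau.** *If $y=\chi_S$, then $\sup_{t\in[n\log d,\,1/\lambda]}|\mathcal A_{\rm te}(t)-\frac12|\to0$ in probability.*

**(C) Generalization.** *For every $k$-junta, $\sup_{t\ge e^{2B}}\mathbb E[1-\mathcal A_{\rm te}(t)]\to0$.*

By taking $K$ large, the plateau outlasts the fitting time by any prescribed power of $d$.

### 4.2 Generalization in Polynomial Time

**Theorem 2 (Cosine networks).** *For each $k\ge2$ there are $\delta_k,C_k>0$ such that the following holds for every fixed $\delta\in(0,\delta_k)$. Let $\sqrt{\log d}\le B\le d$ and*

$$\delta^{-2k-8}\,d\,(d/B)^{k-2}\le n\le d^k.$$

*Train (3) by (4) with $m=4nd$, $A=\delta\sqrt{n/d}$ and $\lambda=\tau=1/(\delta^2md)$. Then, for every $k$-junta,*

$$\sup_{t\ \ge\ n^3d^{10}\exp(5^kB)}\mathbb E[1-\mathcal A_{\rm te}(t)]\le C_k\delta+o(1).$$

The choice $B=\sqrt{\log d}$ gives polynomial width and time. It uses $O(d)$ samples for $k=2$ and $o(d^{k-1})$ samples for $k\ge3$.

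The drift for (3) has a polynomial Lipschitz constant. The usual Girsanov bound for the Euler scheme (as in Dalalyan, 2017) therefore transfers this guarantee to polynomially many steps of noisy gradient descent.

| Learner | Sample size $n=d^\alpha$ | Conclusion |
|---|---|---|
| Any kernel method | $\alpha<k$ | Trivial squared error on a typical parity |
| ReLU network | $1<\alpha\le k$ | Groks by time $\exp(d^{\frac{k-\alpha}{k-1}+o(1)})$ |
| Cosine network | $1<\alpha<k-1$ | Generalizes by time $\exp(O(d^{\frac{k-1-\alpha}{k-2}}))$ |
| Cosine network | $k-1\le\alpha\le k$ and $\alpha>1$ | Generalizes in polynomial time |

**Table 1: Time–sample trade-offs.** For the first row, a kernel method predicts in an $n$-dimensional space that does not depend on $S$. By Bessel's inequality, its mean squared error, averaged over $S$, is at least $1-n/\binom dk$.

**Sketch of proof of Theorem 1.** Parts (A) and (B) follow from a linearization. For (C), note that a neuron with $a_j\approx0$ does not feel the loss. A typical neuron can therefore shrink its output weight, move its hidden weights freely, and grow again. If the residual correlated with some $\chi_T$, this route would lead to a region of far lower free energy, which near-stationarity forbids. By (1), the residual is then nearly orthogonal to the labels. This makes both the training error and the effective norm of the network small.

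**Sketch of proof of Theorem 2.** The identities $x_l^2=1$ and $\cos''=-\cos$ show that the average curvature of $V$ along any input coordinate is governed by $\langle r,f\rangle_n$. This quantity is at most one. Hence most neurons can move freely along the coordinates in $S$, whatever the residual is. A large Fourier coefficient would give them a downhill path, so there is none.

Full proofs are in Appendices A–C.

## 5 Related Work

**Provable grokking.** Rigorous accounts exist for diagonal networks and matrix completion (Lyu et al., 2024), XOR cluster data (Z. Xu et al., 2024), ridge regression (M. Xu et al., 2026), and the model of Gning and Dohmatob (2026). Mohamadi et al. (2024) compare kernel and small-norm solutions for modular addition. Parts (A) and (B) of Theorem 1 rest on the familiar lazy mechanism (Chizat et al., 2019), in which the random initial function survives off the sample. Part (C) is the new step. Merrill et al. (2023) study grokking on parity empirically. Rubin et al. (2024) describe grokking as a first-order transition, and Ersoy and Wiesner (2026) as a noise-activated escape.

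**Learning parities with gradients.** Barak et al. (2022) identify the Fourier signal in the gradient, and Edelman et al. (2023) trade width for samples through sparse initialization. Glasgow (2024) trains both layers of a ReLU network for $k=2$. Abbe et al. (2023) conjecture the rate $d^{k-1}$ for online SGD and prove a Gaussian version for a layerwise algorithm.

The closest polynomial-time result is that of Kou et al. (2024), who learn parity from $\tilde O(d^{k-1})$ samples. Their method is much faster and uses far fewer neurons than ours. It relies on the activation $u^k$, the correlation loss, binary initialization and thresholded sign updates. Theorem 2 uses Langevin dynamics on the logistic loss of a fixed sample, and covers all juntas.

**Mean-field Langevin dynamics.** Suzuki et al. (2023) learn $k$-parity from $O(d)$ samples with width and time exponential in $d$. Mousavi-Hosseini et al. (2024) extend this to multi-index models and ask when polynomial time is possible. Their positive answers require a small effective dimension or curvature assumptions on the weight space. Our data are isotropic, and we need no log-Sobolev inequality for the Gibbs measure.

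**Local stationarity.** Balasubramanian et al. (2022) use small Fisher information as a guarantee for non-log-concave sampling. Liu et al. (2024) show that locally stationary laws can solve inference problems without mixing, and we follow their principle. The control of relative entropy by the initial loss appears in Harel et al. (2025). The balance in Section 3.2 parallels the free-energy wells of tensor PCA (Ben Arous et al., 2020).

## 6 Concluding Remarks

Noisy gradient flow discovers a sparse Boolean rule throughout the range of sample exponents between linear and the kernel threshold. In a ReLU network this happens after memorization. In a cosine network, order $d^{k-1}$ samples suffice for polynomial time.

**Limitations and future directions.** The generalization times are upper bounds, and we do not prove that their exponents are optimal. Theorem 1 does not describe the accuracies between times $1/\lambda$ and $e^{2B}$. Theorem 2 asserts no memorization plateau. Both proofs need the injected noise. Polynomial-time grokking in a ReLU network at $n\approx d^{k-1}$ remains open for $k\ge3$.

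# Appendix

Throughout, $d$ is large and "whp" means with probability tending to one. Constants $c,C$ may depend on $k$ and $K$, but not on $\delta$. The law $\mu_t$ of the weights and its Fisher information $\mathcal I_t$ are conditional on the sample. We write $\operatorname{avg}_j=\frac1m\sum_j$, and $\gamma$ is the standard Gaussian in any dimension.

## A Properties of Nearly Stationary Laws

For (2), $\theta\cdot\nabla L=-2\langle r,f\rangle_n\ge-1/2$. For (3), $\nabla L$ is bounded. Hence (4) does not explode and has finite moments of all orders. It is reversible with respect to $\Pi\propto\exp(-(L+\lambda|\theta|^2/2)/\tau)$.

We use five standard results.

**(F1) Entropy dissipation** (Ambrosio et al., 2008, Ch. 10; Bogachev et al., 2015, Ch. 7, for nonsmooth drifts). Let $d\vartheta=-\eta(t)\nabla V_t\,dt+\sqrt{2\eta(t)}\,dW$ start from $\gamma$ and have finite moments. Suppose $V_t=|\vartheta|^2/2+U_t$, where $U_t$ is locally Lipschitz, is $C^1$ in $t$, and has derivatives of polynomial growth. Then

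$$\mathrm{KL}(\mu_t\|\gamma)+\mathbb E_{\mu_t}U_t+\int_0^t\eta\,\mathcal I_s\,ds\le\mathbb E_\gamma U_0+\int_0^t\mathbb E_{\mu_s}\partial_sU_s\,ds.$$

**(F2) Transport** (Talagrand, 1996). A vector with law $\mu$ can be written as $Z+\Delta$, with $Z\sim\gamma$ and $\mathbb E|\Delta|^2\le2\,\mathrm{KL}(\mu\|\gamma)$. We apply this conditionally on the sample, so $Z$ is independent of the sample.

**(F3) Poincaré inequality** (Brascamp and Lieb, 1976). If $\Omega$ is convex and $\bar h$ is the $\gamma$-mean of $h$ on $\Omega$, then $\int_\Omega(h-\bar h)^2d\gamma\le\int_\Omega|\nabla h|^2d\gamma$.

**(F4) Analyticity** (Stein, 1970, Ch. III). For $1<p\le2$, a symmetric Markov semigroup extends to an analytic family of $L^p$ contractions on the sector $|\arg z|<\pi(1-1/p)$.

**(F5) Symmetrization and contraction** (Ledoux and Talagrand, 1991). Let $\mathrm{Rad}(\mathcal H)=\mathbb E\sup_{g\in\mathcal H}|\frac1n\sum_i\epsilon_ig(x_i)|$, with independent random signs $\epsilon_i$. Applying to each $g(x_i)$ a 1-Lipschitz map that fixes $0$ at most doubles this quantity. For a 1-Lipschitz loss, the expected supremum over $\mathcal H$ of test loss minus training loss is at most $2\,\mathrm{Rad}(\mathcal H)$.

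The first lemma transfers a conclusion from one nearly stationary time to nearby times.

**Lemma 1 (Slow variation).** *Suppose $\mathrm{KL}(\mu_0\|\Pi)\le H$. For $M\ge1$ and $0<t<t'$, the laws of (4) satisfy*

$$\|\mu_t-\mu_{t'}\|_{\rm TV}\le\frac{H+1}M+CM\,\frac{t'-t}t.$$

*Proof.* Let $h=d\mu_0/d\Pi$ and $g=h\mathbf 1\{h\le e^M\}$. Since $\int h\log_+h\,d\Pi\le H+1$, the function $h-g$ has mass at most $(H+1)/M$. For $p=1+1/M$ we have $\|g\|_p^p\le e$. By (F4) and Cauchy's estimate, the semigroup satisfies $\|\partial_tP_tg\|_1\le\|\partial_tP_tg\|_p\le CM/t$. Integrate from $t$ to $t'$. ∎

**Lemma 2 (Force and curvature).** *Let $V$ be smooth in a block of coordinates. Let $z$ be a vector field with $|z|\le1$ that points along this block and depends only on the other coordinates. Then*

$$\mathbb E_\mu(z\cdot\nabla V)^2\le2\,\mathbb E_\mu[z^\top\nabla^2V\,z]+\mathcal I.$$

*Proof.* Put $Y=z\cdot\nabla V$. Integration by parts gives

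$$\mathbb EY^2=\mathbb E[z^\top\nabla^2Vz]+\mathbb E[Y\,z\cdot(\nabla\log\mu+\nabla V)].$$

The last term is at most $(\mathbb EY^2+\mathcal I)/2$. ∎

**Lemma 3 (No downhill paths).** *Fix a vector $z$. Let $E$ be the set of $\vartheta$ such that $V(\vartheta+z)\le V(\vartheta)-D$, and $V(\vartheta+uz)\le V(\vartheta)+H$ for all $u\in[0,1]$. Then*

$$\mu(E)\le4e^{-D}+e^H|z|^2\,\mathcal I.$$

*Proof.* Put $h=\sqrt{\mu e^V}$, so that $\mathcal I=4\int|\nabla h|^2e^{-V}$. Let $\vartheta\in E$. If $h(\vartheta+z)\ge h(\vartheta)/2$, then $\mu(\vartheta)\le4e^{-D}\mu(\vartheta+z)$. Otherwise $h(\vartheta)\le2|h(\vartheta+z)-h(\vartheta)|$, and therefore

$$\mu(\vartheta)\le4e^H|z|^2\int_0^1(|\nabla h|^2e^{-V})(\vartheta+uz)\,du.$$

Integrate both bounds over $\vartheta$. ∎

## B Proof of Theorem 1

### B.1 Early Dynamics: Parts (A) and (B)

Let $x_0$ be a fresh input. The symbol $\mathsf P$ denotes quantities bounded by a power of $d$ whose exponent does not depend on $K$.

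**The kernel.** For Gaussian $w$, define

$$\Theta^0(x,x')=\mathbb E\,\sigma(w\cdot\bar x)\sigma(w\cdot\bar x'),\qquad\Theta(x,x')=\Theta^0(x,x')+(\bar x\cdot\bar x')\,\mathbb E\,\sigma'(w\cdot\bar x)\sigma'(w\cdot\bar x').$$

Write $(\Theta u)(x)=\langle\Theta(x,\cdot),u\rangle_n$, and note that $\Theta(x,x)=1$.

With $\rho=x\cdot x'/d$, the Hermite expansion reads $\Theta^0=\sum_qc_q^2((1+\rho)/2)^q$, where infinitely many $c_q$ are nonzero. Thus every power of $\rho$ has a positive coefficient. Whp $|\rho|\le d^{-1/3}$ for all distinct pairs among $x_0,\dots,x_n$, so the Gram matrix of $\rho^{4k}$ is at least $I/2$. The Gram matrices of $\Theta^0$ and $\Theta$ on these $n+1$ points are then at least $cI$. We condition on such inputs.

**Linearization.** Let $\tilde\theta=e^{\lambda t}\theta$ and $\tilde f=f_{\tilde\theta}=e^{2\lambda t}f$. By homogeneity, $\tilde\theta=Z+\Delta$, where

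$$Z_t=\theta(0)+\sqrt{2/m}\int_0^te^{\lambda s}dW_s,\qquad\Delta_t=\int_0^t\langle r_s,\nabla f_{\tilde\theta_s}\rangle_n\,ds.$$

Put $\varepsilon=m^{-1/5}$. Whp the initialization has the following properties:

- $|\theta_j(0)|\le d$ for all $j$, and $\|r_0\|_n\le d$;
- each set $J_i=\{j:|w_j(0)\cdot\bar x_i|\le\varepsilon\}$ has at most $2\varepsilon m$ elements;
- the averages over neurons corresponding to $\Theta^0$ and $\Theta$ are within $\varepsilon$ of their means on $x_0,\dots,x_n$.

If every neuron of $\theta'$ and $\theta''$ is within $\varepsilon$ of its initial value, then only neurons in $J_i$ can change activation at $x_i$. Hence

$$\nabla f_{\theta'}(x_i)\cdot\nabla f_{\theta''}(x_{i'})=\omega^2\Theta(x_i,x_{i'})+O(\mathsf P\varepsilon).\tag{5}$$

Let $Q_t=\int_0^t\|r_s\|_n\,ds$. Let $T_*$ be the first time at which $t=1/\lambda$, or $Q_t=m^{1/8}$, or $|Z_j-\theta_j(0)|=\varepsilon/2$ for some $j$. The last case has probability $o(1)$, since the Gaussian displacements have scale $\mathsf Pm^{-1/4}$. Before $T_*$, the path $\Delta_j$ has length at most $\mathsf Pm^{-3/8}<\varepsilon/2$, so (5) applies.

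The summands of $f_{Z_t}(x_i)-f_0(x_i)$ are independent and symmetric, as one sees by flipping the path of $a_j$. Outside a negligible event they have size $\mathsf P\varepsilon/\sqrt m$. Hoeffding's inequality on a time grid of mesh $1/m$, together with the Brownian modulus of continuity, bounds their sum by $\mathsf P\varepsilon$ for all $t\le1/\lambda$, whp.

Now expand $f_{Z+\Delta}-f_Z$ along the segment from $Z$ to $Z+\Delta$ and use (5). For $t\le T_*$ and on $x_0,\dots,x_n$, this gives

$$\tilde f_t=f_0+\omega^2\Theta p_t+N_t,\qquad p_t=\int_0^tr_s\,ds,\qquad|N_t|\le\mathsf Pm^{-3/40}.\tag{6}$$

**Removing the stopping time.** The Itô–Tanaka formula gives

$$d\tilde f(x_i)=(\widehat\Theta_tr)(x_i)\,dt+dM_i+\frac{\omega}{2\sqrt m}\sum_{j\in J_i}\tilde a_j\,d\ell_{ij}.$$

Here $\widehat\Theta_t$ is the tangent kernel at $\tilde\theta_t$, the martingale $M_i$ has quadratic variation rate at most $\mathsf P/m$, and $\ell_{ij}$ is the local time of $\tilde w_j\cdot\bar x_i$ at zero.

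Condition on an initialization as above. Tanaka's formula for $|\tilde w_j\cdot\bar x_i|$ gives $\mathbb E\ell_{ij}(T_*)\le3\varepsilon$. The local-time term therefore has expected total variation at most $\mathsf P\sqrt m\,\varepsilon^2=\mathsf Pm^{1/10}$.

By (5), $\langle r,\widehat\Theta_tr\rangle_n\ge(c/n)\|r\|_n^2$. Also $\langle r,f\rangle_n\le\|r\|_n$. Apart from the local-time term, the drift of $R=(\|r\|_n^2+1/m)^{1/2}$ is thus at most $-(c/n)R+\mathsf Pm^{-1/2}$. Integrating gives $\mathbb EQ_{T_*}\le\mathsf Pm^{1/10}$. For large $K$, Markov's inequality shows that $T_*=1/\lambda$ whp.

**Training accuracy.** By (6), the vector $u=r+e^{-2\lambda t}N$ satisfies

$$\dot u=2\lambda(y-u)-e^{-2\lambda t}\omega^2\Theta(u-e^{-2\lambda t}N)$$

on the sample. Hence $\|r_t\|_n\le d\,e^{-c\omega^2t/n}+\mathsf Pm^{-3/40}$. For $t\in[n\log d,1/\lambda]$ and large $K$, this is at most $d^{-2k}$, which proves (A).

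**Test accuracy.** Let $\mathsf Ju$ be the kernel interpolant of $u$ on the sample, for the kernel $\Theta$. Then $\mathsf J\Theta p=\Theta p$ and $|\mathsf Ju(x_0)|\le Cn\|u\|_n$. Uniformly on the same time interval, (6) yields

$$f_t(x_0)=e^{-2\lambda t}\zeta(x_0)+\mathsf Jy(x_0)+o(1),\qquad\zeta=f_0-\mathsf Jf_0.$$

Given the inputs and the initial hidden weights, $\zeta(x_0)$ is a centered Gaussian. The lower bound on the Gram matrix of $\Theta^0$ makes its variance at least $c\omega^2$ whp, and $\omega\to\infty$.

The function $\mathsf Jy$ has absolute value one on the sample and squared RKHS norm at most $Cn$. That RKHS ball has Rademacher complexity $O(1)$, so (F5) gives $\mathsf Jy(x_0)=O_{\mathbb P}(1)$.

Thus whp $\operatorname{sign}f_t(x_0)=\operatorname{sign}\zeta(x_0)$ throughout the interval. The law of $\zeta$ is invariant under permutations of the input coordinates, so Parseval's identity gives

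$$\mathbb E\big(\mathbb E_x[\chi_S\operatorname{sign}\zeta]\big)^2\le\tbinom dk^{-1}.$$

This proves (B). ∎

### B.2 Late Dynamics: Part (C)

The assumptions on $n$ give $(\log d)^8\le B\le d$.

**Rescaling and free energy.** Let $\dot v=-2\lambda v+2/m$ with $v(0)=1$. Then $v$ decreases to $v_\infty=1/(\lambda m)\ge1/m$. Put $\vartheta=\theta/\sqrt v$. In this subsection, $(a_j,w_j)$ denote the components of $\vartheta$, and $\sigma_j(x)=\sigma(w_j\cdot\bar x)$. Then

$$f=A(t)\operatorname{avg}_ja_j\sigma_j,\qquad A(t)=\omega\sqrt m\,v(t)\downarrow\sqrt n.$$

The process $\vartheta$ has the form in (F1), with $U_t=mL$ and $\eta=1/(mv)$. Since $\langle r,f\rangle_n\le1/4$,

$$\partial_tU_t=m\,(-\dot A/A)\,\langle r,f\rangle_n\le\tfrac m4(-\dot A/A).$$

Also $\mathbb E_\gamma U_0=m(\frac12+\frac{\omega^2}4)$. For every sample, (F1) therefore gives

$$\mathrm{KL}(\mu_t\|\gamma)+m\,\mathbb E_{\mu_t}L+\int_0^t\eta\,\mathcal I_s\,ds\le m\log m.\tag{7}$$

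For $t\ge t_0:=\lambda^{-1}\log m$ we have $v\le2v_\infty$. Hence $A\in[\sqrt n,2\sqrt n]$, $\eta\ge\lambda/2$ and $\int_{t_0}^\infty\mathcal I_s\,ds\le m^2$.

Let $t\ge e^{2B}$, which exceeds $t_0$. There is a deterministic $t'\in[t,t+2m^2e^B]$ with

$$\mathbb E\,\mathcal I_{t'}\le e^{-B}.\tag{8}$$

In the original variables, $\mathrm{KL}(\gamma\|\Pi)\le m(d+2)/(2v_\infty)+\mathbb E_\gamma U_0\le m^2$. Lemma 1 with $M=m^3$ shows that the laws of $\theta(t)$ and $\theta(t')$ are within $O(1/m+m^5e^{-B})=o(1)$ in total variation. It suffices to bound the test error at time $t'$.

At that time, (7), (F2) and exchangeability of the neurons give

$$\mathbb Ea_1^2\le C\log d,\qquad\mathbb E|w_1|^2\le3d,\qquad\mathbb E\|r\|_n^2\le C\log d.\tag{9}$$

**The output weights follow the residual.** Put $G_j=A\langle r,\sigma_j\rangle_n$ and $f^\flat=A\operatorname{avg}_jG_j\sigma_j$. We have

$$\partial_{a_j}V=a_j-G_j,\qquad\nabla_a^2V=I+\frac{A^2}m\big(\langle\sigma_j,\sigma_{j'}\rangle_n\big)_{j,j'}.$$

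Lemma 2 in the direction $a_1$ gives $\mathbb E(a_1-G_1)^2\le5$. With (9),

$$\mathbb E|a_1G_1|\le C\log d.\tag{10}$$

Next apply Lemma 2 to the unit vector $z$ proportional to $(\sigma_j(x))_j$, taking $z=0$ if this vector vanishes. Since $\|\nabla^2_aV\|\le1+A^2\operatorname{avg}_j|w_j|^2$, we get $\mathbb E(z\cdot\nabla V)^2\le Cdn$. By Cauchy–Schwarz, for each training or test input $x$,

$$\mathbb E|f(x)-f^\flat(x)|\le Cdn/\sqrt m.\tag{11}$$

**The landscape of one neuron.** Condition on the sample and on all neurons except $(a,w)=(a_1,w_1)$. Let $f_{-1}$ be the network without this neuron, and put

$$\tilde r=A(y-f_{-1}),\qquad G(w)=\langle\tilde r,\sigma(w\cdot\bar x)\rangle_n.$$

Up to a constant, $-U$ equals

$$\Psi(a,w)=aG(w)-\frac{A^2a^2}{2m}\|\sigma(w\cdot\bar x)\|_n^2.$$

On the box $\mathcal K=\{|a|\le d,\ |w|\le d\}$, the quantities $|\Psi-aG|$, $|aG-a_1G_1|$ and $\|\tilde r-Ar\|_n$ are all at most one. Define

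$$\Omega_0=\mathcal K\cap\{|aG|\le B/8\},\qquad\Omega_+=\mathcal K\cap\{aG\ge B\}.$$

By (9) and (10), whp

$$(a_1,w_1)\in\Omega_0\quad\text{and}\quad\|\tilde r\|_n\le d^{k+1}.\tag{12}$$

The next two lemmas show that (12) is unlikely to hold together with a large Fourier coefficient.

**Lemma 4.** *There is a constant $C_0$ with the following property. If $\|\tilde r\|_n\le d^{k+1}$ and*

$$|\langle\tilde r,\chi_T\rangle_n|\ge s_0:=C_0\,d^{k/2}B^{-(k-1)/2}$$

*for some $T\subseteq S$, then $\gamma(\Omega_+)\ge e^{-B/2}$.*

*Proof.* Let $\psi(b)=\mathbb E\sigma(b+N)$, with $N$ standard normal. The functions $\psi$ and $\psi'$ are positive, and each higher derivative is a Hermite polynomial times the Gaussian density. Choose a constant $\beta$ such that $\psi,\psi',\dots,\psi^{(k)}$ have no zero in $[\beta-k,\beta+k]$.

Put $u=\sqrt{B/(24k)}$ and $h=u/\sqrt{2d}\le1$. For $\epsilon\in\{\pm1\}^T$, let $z_\epsilon$ have bias coordinate $\sqrt2\beta$, coordinates $u\epsilon_l$ on $T$, and zeros elsewhere. For Gaussian $w$ and uniform $\epsilon$,

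$$\mathbb E\big[\chi_T(\epsilon)\,\sigma((w+z_\epsilon)\cdot\bar x)\big]=\chi_T(x)\,h^{|T|}\,\mathbb E\,\psi^{(|T|)}\Big(\beta+h\sum_{l\in T}\xi_l\Big),$$

where the $\xi_l$ are independent and uniform on $[-1,1]$. To see this, replace $\epsilon_l$ by $\epsilon_lx_l$ and write each central difference as an integral. Pairing with $\tilde r$ shows that, for some $\epsilon$ and for large $C_0$,

$$\mathbb E|G(w+z_\epsilon)|\ge c\,h^ks_0\ge8\sqrt B.$$

Let $E=\{|G|\ge4\sqrt B\}$, and let $\varrho$ be the density of $w+z_\epsilon$ relative to $\gamma$. Hölder's inequality gives

$$4\sqrt B\le\int_E|G|\varrho\,d\gamma\le\gamma(E)^{1/2}\|G\|_4\|\varrho\|_4\le\gamma(E)^{1/2}\cdot2d^{k+1}e^{3|z_\epsilon|^2/2}.$$

Thus $\gamma(E)\ge e^{-B/8-O(\log d)}$. Given $w$, the weight $a$ has the sign of $G(w)$ and satisfies $|a|\ge\sqrt B/4$ with probability at least $e^{-B/16}$. Finally, $\gamma(\mathcal K^c)\le e^{-cd^2}$. These bounds give the claim. ∎

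Let $\nu$ be the conditional law of $(a_1,w_1)$, and let $\mathcal I^{(1)}=\mathbb E_\nu|\nabla_{(a_1,w_1)}(\log\mu+V)|^2$. By (8), $\mathbb E\mathcal I^{(1)}\le e^{-B}$.

**Lemma 5.** *If $\|\tilde r\|_n\le d^{k+1}$ and $\gamma(\Omega_+)\ge e^{-B/2}$, then*

$$\nu(\Omega_0)\le C\big(e^{-3B/8}+e^{7B/8}\mathcal I^{(1)}\big).$$

*Proof.* Write $d\nu=h^2e^\Psi d\gamma$, so that $\mathcal I^{(1)}=4\int|\nabla h|^2e^\Psi d\gamma$. Let $\Omega=\mathcal K\cap\{aG\ge-B/8\}$, which contains $\Omega_0$ and $\Omega_+$. Then

$$\mathcal E:=\int_\Omega|\nabla h|^2d\gamma\le e^{B/8}\mathcal I^{(1)}.$$

With $b=d^{-k-2}$, the convex slab $\Sigma=\{|a|\le b,\ |w|\le d\}$ lies in $\Omega$. For each $|w|\le d$, the section $\Omega_w=\{a:(a,w)\in\Omega\}$ is an interval containing $[-b,b]$.

Let $\bar h$ and $\bar h_w$ be the Gaussian means of $h$ on $\Sigma$ and on $\Omega_w$. By (F3), both $\int_\Sigma(h-\bar h)^2d\gamma$ and $\int_\Omega(h-\bar h_w)^2d\gamma$ are at most $\mathcal E$. Comparing the two means on $\Sigma$ gives

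$$\gamma([-b,b])\int_{|w|\le d}(\bar h_w-\bar h)^2d\gamma(w)\le4\mathcal E.$$

Consequently,

$$D:=\int_\Omega(h-\bar h)^2d\gamma\le C\mathcal E/b\le e^{B/4}\mathcal I^{(1)}.$$

Since $1\ge\nu(\Omega_+)\ge e^{B-1}\int_{\Omega_+}h^2d\gamma$, we have $\bar h^2\gamma(\Omega_+)\le2e^{1-B}+2D$. Substitute this into $\nu(\Omega_0)\le2e^{B/8}(\bar h^2+D)$. ∎

**Small training error and small norm.** By Lemmas 4 and 5, the probability that (12) holds together with $\max_{T\subseteq S}|\langle\tilde r,\chi_T\rangle_n|\ge s_0$ is at most $Ce^{-B/8}$. So whp all these coefficients are below $s_0\le C_0\sqrt n/(\log d)^4$. By (1),

$$\langle r,y\rangle_n\le C(\log d)^{-4}\quad\text{whp}.$$

The definition of $f^\flat$ gives $\langle r,f^\flat\rangle_n=\operatorname{avg}_jG_j^2$. Using (9) and (11), we obtain whp

$$\|r\|_n^2+\operatorname{avg}_jG_j^2=\langle r,y\rangle_n+\langle r,f^\flat-f\rangle_n\le C(\log d)^{-4}.\tag{13}$$

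**Generalization.** By (7) and (F2), write $w_j=Z_j+\Delta_j$, where $Z$ is Gaussian and independent of the sample, and $\operatorname{avg}_j|\Delta_j|^2\le\log^2d$ whp. By (13), whp $f^\flat$ belongs to

$$\mathcal H_Z=\Big\{\operatorname{avg}_jc_j\,\sigma((Z_j+u_j)\cdot\bar x):\ \operatorname{avg}_jc_j^2\le\frac{Cn}{\log^4d},\ \operatorname{avg}_j|u_j|^2\le\log^2d\Big\}.$$

Put $R(w)=\frac1n\sum_i\epsilon_i\sigma(w\cdot\bar x_i)$, so that $\mathbb ER(Z_j)^2\le1/n$. For a radius $\rho$, contraction bounds the mean of $\sup_{|u|\le\rho}|R(Z_j+u)-R(Z_j)|$ by $2\rho/\sqrt n$. Changing one sign changes this supremum by at most $2\rho/n$, so its fluctuations are sub-Gaussian at scale $\rho/\sqrt n$. A maximal inequality over $j$ and dyadic $\rho\in[1,2m]$ gives

$$\mathbb E\max_j\sup_{|u|\le m}\frac{|R(Z_j+u)-R(Z_j)|}{1+|u|}\le C\sqrt{\frac{\log m}n}.$$

Every $u_j$ allowed in $\mathcal H_Z$ has $|u_j|\le m$. By Cauchy–Schwarz over $j$,

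$$\mathbb E\,\mathrm{Rad}(\mathcal H_Z)\le\frac{C\sqrt n}{\log^2d}\Big(\frac1{\sqrt n}+(1+\log d)\sqrt{\frac{\log m}n}\Big)=o(1).$$

Apply (F5) to the loss $\min(|1-yf|,1)$, which dominates the classification error. By (11) and (13), its training value at $f^\flat$ tends to zero in probability. Its expected test value at $f^\flat$ therefore tends to zero, and (11) transfers this to $f$. All bounds are uniform in $t\ge e^{2B}$, which proves (C). ∎

## C Proof of Theorem 2

Put $\kappa=\delta^2d$ and $s=\kappa A=\delta^3\sqrt{nd}$. Note that $\kappa A^2/m\le1$.

**Reduction to a nearly stationary time.** On the clock $\lambda t$, (4) has the form in (F1), with $\eta=1$ and $U=m\kappa L$. At initialization, $f(x)$ has mean zero and variance at most $A^2/m$. Thus $\mathbb E_\gamma L\le\log2+A/\sqrt m\le1$. For every sample,

$$\mathrm{KL}(\mu_t\|\gamma)\le m\kappa,\qquad\int_0^\infty\mathcal I_t\,dt\le\frac{m\kappa}\lambda\le m^2d^2,\qquad\mathrm{KL}(\gamma\|\Pi)\le m\kappa.$$

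Given $t\ge n^3d^{10}e^{5^kB}$, choose a deterministic $t'\in[t,\,t+2m^2d^4e^{5^kB}]$ with

$$\mathbb E\,\mathcal I_{t'}\le d^{-2}e^{-5^kB}.\tag{14}$$

Lemma 1 with $M=md^2$ gives $\|\mu_t-\mu_{t'}\|_{\rm TV}=O(1/d)$, so we may work at time $t'$.

Below, $j$ is a uniformly random neuron, and expectations include this choice. By (F2),

$$w_j=Z_j+\Delta_j,\qquad\mathbb E\big[|\Delta_j|^2\mid\text{sample}\big]\le2\delta^2d.\tag{15}$$

In particular, $\mathbb Ew_{jl}^2\le5\delta^2d$ for each coordinate $l$.

**Most neurons have bounded curvature.** Let $\varphi_j(x)=w_j\cdot x/\sqrt d+j\pi/2$. For $T\subseteq S$, define

$$G_{j,T}=s\,\big\langle r\chi_T,\ \cos(\varphi_j+|T|\pi/2)\big\rangle_n.$$

Since $|r|\le1$, we have $|G_{j,T}|\le s$. Fix $l\in S$ and write $\partial=\partial/\partial w_{jl}$. Using $x_l^2=1$ and $\cos''=-\cos$,

$$\partial V=w_{jl}-\frac{G_{j,\{l\}}}{\sqrt d},\qquad\partial^2V=1+\frac{G_{j,\emptyset}}d+q.\tag{16}$$

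The term $q$ comes from the second derivative of the loss and satisfies $0\le q\le\kappa A^2/(md)\le1$. Because $z/(1+e^z)\le1$ for all real $z$,

$$\operatorname{avg}_jG_{j,\emptyset}=\kappa\,\langle r,f\rangle_n\le\kappa.$$

Hence $\mathbb E\,\partial^2V\le3$, and Lemma 2 gives $\mathbb E(\partial V)^2\le7$.

To bound the curvature in absolute value, put $g=\tanh(G_{j,\emptyset}/d)$. Differentiating and using (16) gives $|\partial g|\le(|w_{jl}|+|\partial V|+1)/d$. Integration by parts and Cauchy–Schwarz yield

$$\mathbb E[g\,\partial^2V]=\mathbb E[g(\partial V)^2]-\mathbb E[\partial g\,\partial V]-\mathbb E[g\,\partial V\,(\partial\log\mu+\partial V)]\le C.$$

Since $z\tanh z\ge|z|-1$, we also have $g\,\partial^2V\ge|G_{j,\emptyset}|/d-3$. Therefore $\mathbb E|G_{j,\emptyset}|\le Cd$.

Call neuron $j$ *regular* if $|G_{j,\emptyset}|\le d/\delta$ and, for all $l\in S$,

$$|\partial_{w_{jl}}V|\le1/\delta,\qquad|w_{jl}|\le\sqrt d.$$

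By Markov's inequality, $j$ is regular with probability at least $1-C\delta$. By (16), a regular neuron has $|G_{j,\{l\}}|\le2d$ for $l\in S$.

**Shifting a regular neuron.** Let $0\le u\le u_*:=\delta\sqrt B$ and $\epsilon\in\{\pm1\}^S$. Add $u\epsilon$ to the coordinates of $w_j$ in $S$. Put

$$b_T(u)=\cos^{k-|T|}(u/\sqrt d)\,\sin^{|T|}(u/\sqrt d).$$

Expanding $\prod_{l\in S}e^{iu\epsilon_lx_l/\sqrt d}$ shows that the neuron's activation becomes

$$\sum_{T\subseteq S}b_T(u)\,\chi_T(\epsilon)\,\chi_T(x)\cos(\varphi_j+|T|\pi/2).$$

The network changes by at most $2A/m$ at each input, so the second-order Taylor remainder in $U$ is at most one. The term $T=\emptyset$ contributes $G_{j,\emptyset}(1-b_\emptyset)=O(u^2/\delta)$ to the change of $V$. For $T=\{l\}$, we combine the contribution with the linear part of the weight-decay term and obtain

$$u\epsilon_l\,\partial_{w_{jl}}V+\epsilon_lG_{j,\{l\}}\big(u/\sqrt d-b_{\{l\}}\big)=O(u/\delta+u^3/\sqrt d).$$

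The rest of the weight-decay term is $ku^2/2$. The total change of $V$ is therefore

$$-\sum_{|T|\ge2}b_T(u)\,\chi_T(\epsilon)\,G_{j,T}+O\big((1+u^2)/\delta\big).\tag{17}$$

Since $B\to\infty$, the error is at most $C\delta B$. Choose $\delta_k\le1/2$ small enough that it is at most $2^{-k-2}B$.

**A large coefficient gives a downhill path.** Define

$$M(u)=\max_{|T|\ge2}|G_{j,T}|\,(u/\sqrt d)^{|T|}.$$

Halving $u$ divides $M$ by a factor between $4$ and $2^k$, and $M(u_*)\le s\le d^k$. Suppose that $j$ is regular and $M(u_*)>B$. Then some $u=2^{-i}u_*$ with $0\le i\le k\log_2d$ satisfies $B<M(u)\le2^kB$.

By (17), along any shift of size at most $u$, the potential rises by at most $4^kB+B\le5^kB$.

At size $u$, the sum in (17) is a mean-zero function of $\epsilon$. One of its Fourier coefficients has magnitude at least $2^{-k}B$, because $b_T(u)\ge2^{-k}(u/\sqrt d)^{|T|}$. The maximum of a mean-zero function is at least half its $L^1$ norm, and the $L^1$ norm dominates each Fourier coefficient. Hence some $\epsilon$ lowers $V$ by at least $2^{-k-1}B-2^{-k-2}B=2^{-k-2}B$.

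Apply Lemma 3 to each of these $O(\log d)$ deterministic shifts. With (14),

$$\Pr\big(j\text{ regular},\ M(u_*)>B\big)\le C\log d\,\Big(e^{-2^{-k-2}B}+\frac1d\Big)=o(1).$$

If $j$ is regular and $M(u_*)\le B$, then the lower bound on $n$ gives

$$|G_{j,T}|\le B(\sqrt d/u_*)^k=\delta^{-k}d\,(d/B)^{(k-2)/2}\le\delta s.$$

This holds for $|T|\le1$ as well, by regularity. Using $|G_{j,T}|\le s$ on the remaining event, we conclude that

$$\mathbb E|G_{j,T}|\le C\delta s\qquad\text{for all }T\subseteq S.\tag{18}$$

**From neurons to the residual.** Fix $T\subseteq S$. Let $\psi(x)$ be the average of $\cos(w_j\cdot x/\sqrt d)$ over the $m/4$ indices with $j+|T|\equiv0\pmod4$. The average of $G_{j,T}$ over these indices is $s\langle r\chi_T,\psi\rangle_n$. By (18), $\mathbb E|\langle r\chi_T,\psi\rangle_n|\le C\delta$.

For every $x$, we have $\mathbb E\cos(Z_j\cdot x/\sqrt d)=e^{-1/2}$. Since $n\ge d$, the sample covariance $\widehat\Sigma$ of the inputs satisfies $\mathbb E\|\widehat\Sigma\|\le C$. By (15) and the Lipschitz property of the cosine,

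$$\mathbb E\|\psi-e^{-1/2}\|_n\le\frac2{\sqrt m}+\frac{4\,\mathbb E\big[\|\widehat\Sigma\|^{1/2}|\Delta_j|\big]}{\sqrt d}\le C\delta.$$

As $|r|\le1$, it follows that $\mathbb E|\langle r,\chi_T\rangle_n|\le C\delta$. Summing with (1) gives

$$\mathbb E\,\frac1n\sum_{i=1}^n\frac1{1+e^{y(x_i)f(x_i)}}=\mathbb E\langle r,y\rangle_n\le C\delta.\tag{19}$$

**Generalization.** Let $\mathcal H$ be the class of networks (3) with $\operatorname{avg}_j|w_j|^2\le6d$. By (15), $f\in\mathcal H$ with probability at least $1-2\delta^2-o(1)$.

By contraction, single neurons with a given phase and $|w|\le2^i\sqrt d$ have Rademacher complexity at most $(1+2^{i+1}\sqrt d)/\sqrt n$. Summing over the four phases $b$ and the dyadic shells gives

$$\mathbb E\sup_{w,b}\frac{\big|\frac1n\sum_i\epsilon_i\cos(w\cdot x_i/\sqrt d+b)\big|}{1+|w|^2/d}\le C\sqrt{d/n}.$$

Hence $\mathrm{Rad}(\mathcal H)\le CA\sqrt{d/n}=C\delta$.

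The loss $1/(1+e^{yf})$ is 1-Lipschitz in $f$ and is at least $1/2$ on misclassified inputs. By (19) and (F5), $\mathbb E[1-\mathcal A_{\rm te}(t')]\le C\delta+o(1)$. This bound is uniform in $t$, and the theorem follows. ∎
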